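# ON STATIONARY POINT CONVERGENCE OF PPO-CLIP WITHOUT GLOBAL SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jin, Li and Wang (2024) showed that PPO-Clip almost surely approaches stationarity along a subsequence, up to a bias term, when the policy is globally smooth. We extend this theorem to policies whose smoothness constant grows like $\|\theta\|^p$, without assuming bounded scores or bounded iterates. For every $p<2$ we prove an almost sure bound on the running average of the squared gradient norm. Its step size exponent and its bias exponent are both optimal, and its case $p=0$ already strengthens the earlier theorem. For $p\ge2$ we show that no power-law schedule gives an almost sure guarantee. Convergence with high probability remains possible for every $p$, and we determine its exact step size threshold as well. For deep networks with bounded layers, such as tanh networks, we recover an almost sure guarantee.

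## 1 INTRODUCTION

PPO-Clip (Schulman et al., 2017) is usually run with a neural network policy and unconstrained weights. Its convergence theory requires regularity that such policies lack.

The closest work is Jin et al. (2024). They allow unbounded scores, but require $\nabla\pi_\theta(a|s)$ to be globally $L$-Lipschitz. For vanishing, non-summable step sizes, their Theorem 3.1 states that
$$\liminf_{n\to\infty}\|\nabla V^{\pi_{\theta_n}}(s_0)\|^2\le 8\mathcal L\sqrt{|\mathcal A|}\,\limsup_{n\to\infty}\phi_n\quad\text{a.s.},\tag{1}$$
where $\phi_n$ is the estimation bias and $\mathcal L$ is a smoothness constant of the value function. Global smoothness fails even for the two-layer policy $\mathrm{sigmoid}(xy)$, whose second derivative in $x$ is unbounded along $xy=1$. Jin et al. name conditions that cover neural networks and give better guarantees as a direction for future work.

Later analyses treat other aspects of the algorithm. Döring et al. (2026) study reshuffled minibatches with bounded, Lipschitz scores. Su et al. (2026) include a learned critic, with a smooth objective and action probabilities bounded below. Dai et al. (2026) prove global convergence for regularized tabular softmax policies. Liu et al. (2019) and Huang et al. (2024) study variants of PPO with over-parameterized networks.

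We let the smoothness constant grow like $\|\theta\|^p$. This creates a feedback loop. Larger parameters permit larger noise and curvature, which can lower the value, and regaining that value can carry the parameters farther out. We determine when this loop can sustain itself. For unbiased estimates and step sizes $\eta n^{-\alpha}$ with $0<\alpha\le1$, the conclusion $\liminf_n\|\nabla V(\theta_n)\|=0$ is guaranteed exactly in the following cases.

| Growth | Almost surely, on every instance | With worst-case probability tending to 1 as $\eta\to0$ |
|---|---|---|
| $0\le p<1$ | $\alpha>\frac{2p}{2p+1}$ | $\alpha>\frac{2p}{2p+1}$ |
| $1\le p<2$ | $\alpha>\frac{2p}{p+2}$ | $\alpha\ge\frac{p+1}{p+2}$ |
| $p\ge2$ | never | $\alpha\ge\frac{p+1}{p+2}$ |

The worst case is over policies and estimators, with the problem constants and the initial point fixed. Result (1) concerns $p=0$. There we replace the subsequence by the full running average, lower the bias term, and allow inner loops of unbounded length.

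## 2 PRELIMINARIES

### 2.1 MARKOV DECISION PROCESS

Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be a finite discounted MDP with initial state $s_0$. Write $V^\pi$ and $A^\pi$ for the value and advantage functions. For a policy $\pi_\theta$ with $\theta\in\mathbb R^d$, let $d_\theta$ be the normalized discounted state occupancy. We use the normalized objective $V(\theta):=(1-\gamma)V^{\pi_\theta}(s_0)$, and put $V^*:=\sup_\theta V(\theta)$.

### 2.2 POLICY GRADIENT

The policy gradient theorem (Sutton et al., 1999) gives
$$\nabla V(\theta)=\sum_{s,a}d_\theta(s)A^{\pi_\theta}(s,a)\nabla\pi_\theta(a|s).$$

We draw on several ideas from the theory of stochastic gradient methods. Error terms quadratic in the gradient bias are known for smooth objectives (Ajalloeian & Stich, 2020). Fazla et al. (2026) and Wu (2026) study smooth objectives whose noise grows with the distance travelled. Under local smoothness, Patel et al. (2022) prove stationarity unless the iterates diverge. Localization by stopping appears there and in Li et al. (2023). Patel & Berahas (2022) make gradient descent diverge by tailoring the objective to the step sizes. Our counterexamples use that idea, while also meeting a prescribed growth rate and tolerating random sampling.

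### 2.3 PROXIMAL POLICY OPTIMIZATION WITH CLIPPED SURROGATE OBJECTIVE

Let $u=\pi_\theta(a|s)/\pi_{\rm old}(a|s)$, and let $\tilde A$ be an advantage estimate. A clipped surrogate has sample gradient $\chi(u,\tilde A)\tilde A\,\nabla_\theta u$ for a measurable gate $\chi$ with values in $[0,1]$. For constants $\delta_0\in(0,1)$ and $M\ge1+\delta_0$, we require
$$\chi=1\ \text{ if }|u-1|<\delta_0,\qquad \chi=0\ \text{ if }u>M.$$
We call the second requirement the *cutoff*. It holds for the surrogate $\min\{u,\mathrm{clip}(u)\}\tilde A$ of Jin et al., for two-sided clipping, and for dual-clip PPO (Ye et al., 2020). The surrogate $\min\{u\tilde A,\mathrm{clip}(u)\tilde A\}$ of Schulman et al. has no cutoff when $\tilde A<0$. Our network result, Theorem 3.4, covers that surrogate too.

## 3 SETTING AND RESULTS

We prove an almost sure theorem (Theorem 3.1), a high probability theorem (Theorem 3.2), matching counterexamples (Theorem 3.3), and an almost sure theorem for networks (Theorem 3.4).

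### 3.1 FORMULATION

A minibatch is a random probability measure $\mu_{n,k}$ on triples $(s,a,\tilde A)$. Round $n$ starts at $\theta_{n,1}=\theta_n$ and takes $K_n$ steps.

**PPO-Clip:**
$$\theta_{n,k+1}=\theta_{n,k}+\epsilon_{n,k}\int\chi\Big(\frac{\pi_{\theta_{n,k}}(a|s)}{\pi_{\theta_n}(a|s)},\tilde A\Big)\tilde A\,\frac{\nabla\pi_{\theta_{n,k}}(a|s)}{\pi_{\theta_n}(a|s)}\,d\mu_{n,k},\qquad\theta_{n+1}=\theta_{n,K_n+1}.\tag{2}$$

The point $\theta_1$, the lengths $K_n$ and the positive step sizes are deterministic. Define
$$\epsilon_n:=\sum_k\epsilon_{n,k},\qquad \mu_n:=\sum_k\frac{\epsilon_{n,k}}{\epsilon_n}\mu_{n,k},\qquad t_n:=1+\sum_{m<n}\epsilon_m,\qquad \mathrm{Avg}_n(x):=\frac1{t_{n+1}}\sum_{m\le n}\epsilon_mx_m .$$
Let $\mathcal F_n$ be the history before round $n$, and let $\mathbb E_n$ and $\mathbb P_n$ condition on it. We often omit the argument $(a|s)$. The true gradient, its estimate and the gradient bias are
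$$g_n:=\nabla V(\theta_n),\qquad G_n:=\int\tilde A\,\frac{\nabla\pi_{\theta_n}}{\pi_{\theta_n}}\,d\mu_n,\qquad b_n:=\mathbb E_nG_n-g_n.$$

The error due to sampling and advantage estimation is
$$\zeta_n(s,a):=\mathbb E_n\int\tilde A\,\mathbf 1_{(s,a)}\,d\mu_n-d_{\theta_n}(s)\pi_{\theta_n}(a|s)A^{\pi_{\theta_n}}(s,a).$$
We measure it in two ways:
$$\phi_n:=\sum_{s,a}|\zeta_n(s,a)|,\qquad \psi_n:=\sum_s\Big(\sum_a\frac{\zeta_n(s,a)^2}{\pi_{\theta_n}(a|s)}\Big)^{1/2}.$$
The first is the functional norm in (1), taken after conditional expectation so that it vanishes for Monte-Carlo estimates. The second is a root mean square error. We also put $I(\theta):=\max_s\sum_a\|\nabla\pi_\theta\|^2/\pi_\theta$. Actions of probability zero have zero gradient and are omitted from these sums. Lemma A.2 shows that
$$\|b_n\|^2\le\psi_n^2I(\theta_n),\qquad \psi_n^2\le2R\phi_n,\tag{3}$$
with $R$ as in Assumption 3.2.

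### 3.2 ASSUMPTIONS

Let $\rho(\theta):=(1+\|\theta\|^2)^{1/2}$ and $\rho_n:=\rho(\theta_n)$.

**Assumption 3.1.** *There are $L>0$ and $p\ge0$ such that, for all $s,a,\theta,\theta'$,*
$$\|\nabla\pi_\theta(a|s)-\nabla\pi_{\theta'}(a|s)\|\le L\max\{\rho(\theta),\rho(\theta')\}^p\,\|\theta-\theta'\|.$$

The case $p=0$ is the assumption of Jin et al. By the chain rule, some finite $p$ works for any composition of $C^2$ maps whose values and first two derivatives grow at most polynomially. This includes softmax policies built from tanh, GELU, attention and residual layers.

**Assumption 3.2.** *The rewards satisfy $|r|\le\hat r$, and the estimates satisfy $|\tilde A|\le R:=2\hat r/(1-\gamma)$. Actions are sampled on-policy: $\mathbb E_n\mu_n(s,a)=\nu_n(s)\pi_{\theta_n}(a|s)$ for some $\mathcal F_n$-measurable distribution $\nu_n$ on $\mathcal S$.*

This is our formalization of the on-policy estimate in Jin et al. It covers exact expectations, Markovian rollouts with deterministic weights, and complete passes through a batch in any order with a constant inner step size. The minibatches may be dependent.

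**Assumption 3.3.** *$\epsilon_n\le1$ for all $n$, and $\sum_n\epsilon_n=\infty$.*

When $\epsilon_n\to0$, the first condition only discards finitely many rounds. It gives $t_{n+1}\le2t_n$, so $\sum_n\epsilon_nt_n^{-1-\iota}<\infty$ for every $\iota>0$ by comparison with an integral.

Throughout, $C$ denotes constants depending only on the MDP, $\delta_0$, $M$, $L$ and $p$. In Theorems 3.2 and 3.4 they may also depend on $\theta_1$ and the architecture. The letter $U$ denotes almost surely finite random variables that do not depend on $n$.

### 3.3 RESULTS

Our key lemma compares a round with one policy gradient step. Comparisons with the first gradient of the round are also used by Jin et al. (2024), Döring et al. (2026) and Dai et al. (2026). Here we have only local smoothness and a second moment of the score. Put $\Delta_n:=\theta_{n+1}-\theta_n$ and $Y_n:=V(\theta_{n+1})-V(\theta_n)$.

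**Lemma 3.1.** *Let Assumptions 3.2 and 3.3 hold. Suppose every $\nabla\pi_\theta(a|s)$ is $\Lambda_n$-Lipschitz on the ball of radius $2$ around $\theta_n$, where $\Lambda_n\ge1$ is $\mathcal F_n$-measurable. Put $\sigma_n:=\sqrt{\epsilon_n}\,\Lambda_n$. There is an event $E_n\in\mathcal F_{n+1}$ such that $\hat\Delta_n:=\Delta_n\mathbf 1_{E_n}$ satisfies*
$$\mathbb P_n(E_n^c)+\mathbb E_n\|\hat\Delta_n\|^2\le C\epsilon_n^2\Lambda_n,\qquad\|\mathbb E_n\hat\Delta_n-\epsilon_ng_n\|\le\epsilon_n(\|b_n\|+C\sigma_n).\tag{4}$$
*Moreover,*
$$\mathbb E_nY_n\ge\frac{\epsilon_n}2\Big(\|g_n\|^2-(\|b_n\|+C\sigma_n)^2\Big),\qquad\mathbb E_nY_n^2\le C\epsilon_n\sigma_n^2.\tag{5}$$

*Proof.* Define
$$Z_n:=\Big(\int\pi_{\theta_n}^{-1}\,d\mu_n\Big)^{1/2},\qquad\Gamma_n:=\max_{k\le K_n+1}\|\theta_{n,k}-\theta_n\|.$$
Assumption 3.2 gives $\mathbb E_nZ_n^2\le|\mathcal A|$. We drop the index $n$ and write $\pi=\pi_{\theta_n}$. Note that $\epsilon^2\Lambda\le\epsilon\min\{\sigma,\sigma^2\}$.

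**Step 1**: We localize the round. While the inner iterate is within distance $1$ of $\theta_n$, Lemma A.1 and the cutoff bound the integrand of (2) by $C_1\sqrt{\Lambda/\pi}$, for some constant $C_1\ge1$. Let
$$E:=\{C_1\epsilon\sqrt\Lambda Z\le1\}.$$
Since $\int\pi^{-1/2}d\mu_n\le Z$, induction on $k$ gives $\Gamma\le C_1\epsilon\sqrt\Lambda Z\le1$ on $E$. Together with Markov's inequality, this proves the first part of (4). Lemma A.1 also gives $\|G\|\le C\sqrt\Lambda Z$ everywhere.

**Step 2**: We bound the effect of clipping and reuse. Work on $E$, and let $\theta$ be an inner iterate. If the gate of a sample is less than $1$, then
$$\delta_0\pi\le|\pi_\theta-\pi|\le\tfrac32\sqrt{\Lambda\pi}\,\Gamma+\tfrac12\Lambda\Gamma^2 .$$
This forces $\sqrt\pi\le C\sqrt\Lambda\,\Gamma$, and hence $\|\nabla\pi\|\le C\Lambda\Gamma$. Thus every sample, clipped or not, satisfies
$$\|\chi\nabla\pi_\theta-\nabla\pi\|\le\Lambda\Gamma+(1-\chi)\|\nabla\pi\|\le C\Lambda\Gamma.$$
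Summing over the round gives $\|\Delta-\epsilon G\|\le C\epsilon\Lambda\Gamma Z^2\le C\epsilon^2\Lambda^{3/2}Z^3$. Step 1 also gives $\|\Delta-\epsilon G\|\le C\epsilon\sqrt\Lambda Z$. The geometric mean of these two bounds removes the third power of $Z$:
$$\|\hat\Delta-\epsilon G\|\le C\epsilon\sigma Z^2.$$
This holds on $E^c$ as well, because there $\epsilon\|G\|\le C\epsilon\sqrt\Lambda Z\le C\epsilon^2\Lambda Z^2$. Taking $\mathbb E_n$ completes (4).

**Step 3**: We estimate the change in value. Lemma A.1 and the boundedness of $V$ give
$$Y\ge\langle g,\hat\Delta\rangle-C\Lambda\|\hat\Delta\|^2-C\mathbf 1_{E^c},\qquad|Y|\le C\sqrt\Lambda\|\hat\Delta\|+C\mathbf 1_{E^c}.$$
By (4), $\mathbb E_nY^2\le C\epsilon\sigma^2$ and
$$\mathbb E_nY\ge\epsilon\|g\|^2-\epsilon\|g\|(\|b\|+C\sigma)-C\epsilon\sigma^2.$$
Apply $xy\le(x^2+y^2)/2$ and enlarge $C$ to obtain (5). $\square$

**Lemma 3.2.** *If the hypotheses of Lemma 3.1 hold in every round, then almost surely, for all $n$,*
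$$\sum_{m\le n}\epsilon_m\|g_m\|^2\le U+\sum_{m\le n}\epsilon_m(\|b_m\|+C\sigma_m)^2.\tag{6}$$

*Proof.* The sums $\sum_{m\le n}Y_m$ telescope and are bounded. Lemma A.3 and the second part of (5) therefore give $\sum_{m\le n}\mathbb E_mY_m\le U+C\sum_{m\le n}\epsilon_m\sigma_m^2$. Insert the first part of (5). $\square$

For $p>0$, the right side of (6) depends on how far the iterates have travelled. The left side in turn limits that distance. Combining these two facts gives the main theorem.

**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold with $0\le p<2$, and suppose that*
$$\epsilon_nt_n^{\beta}\to0,\qquad\text{where }\beta:=\frac{2p}{\min\{1,\,2-p\}}.$$
*Put $\Psi:=\limsup_n\psi_n^2t_n^p$. Then, almost surely,*
$$\liminf_{n\to\infty}\|g_n\|^2\le\limsup_{n\to\infty}\mathrm{Avg}_n(\|g\|^2)\le C\,\Psi^{2/(2-p)}.$$
*For $p=0$ one may take $C=2L|\mathcal A|$.*

*Proof.* The first inequality holds because $t_n\to\infty$. Take $\Lambda_n=C\rho_n^p$ in Lemma 3.1. If $p=0$, then $\sigma_n\to0$, and $I\le2L|\mathcal A|$ by Lemma A.1. The claim then follows from (3) and (6).

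Now let $p>0$ and put $v_n:=\rho_n/t_n$. Lemma A.1 and (3) give
$$\|b_n\|^2\le C\psi_n^2t_n^p\,v_n^p.\tag{7}$$
Lemma A.1 and the cutoff also show that every inner step satisfies
$$\|\theta_{n,k+1}-\theta_{n,k}\|\le C\epsilon_{n,k}\,\rho(\theta_{n,k})^{p/2}\int\pi_{\theta_n}^{-1/2}d\mu_{n,k}.\tag{8}$$

**Step 1**: We show that, almost surely,
$$\sigma_n=o(1)\,(1+v_n).\tag{9}$$
For $p\le1$ this follows from $\sigma_n=C\sqrt{\epsilon_n}\,t_n^pv_n^p$.

For $p>1$, use that $\rho$ is $1$-Lipschitz and $x^{1-p/2}$ is concave. Summing (8) over a round then gives
$$\rho_{n+1}^{1-p/2}\le\rho_n^{1-p/2}+C\epsilon_nZ_n.$$
By Lemma A.3, $\sum_{m<n}\epsilon_mZ_m=O(t_n)$ almost surely, so $\rho_n=O(t_n^{2/(2-p)})$. Hence
$$\sigma_n=C\sqrt{\epsilon_n}\,\rho_n^{p-1}t_nv_n=O\big(\sqrt{\epsilon_n}\,t_n^{p/(2-p)}\big)v_n=o(1)\,v_n.$$

**Step 2**: We control the jumps caused by rare actions. By (8), $\Gamma_n\le C\epsilon_nZ_n(\rho_n+\Gamma_n)^{p/2}$. Treating $\Gamma_n\le\rho_n$ and $\Gamma_n>\rho_n$ separately gives
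$$\Gamma_n\le C\max\big\{\epsilon_nZ_n\rho_n^{p/2},\ (\epsilon_nZ_n)^{2/(2-p)}\big\}.$$
Call round $n$ *large* if the second term exceeds the first, that is, if $\epsilon_nZ_n>\rho_n^{1-p/2}$. In a large round $\epsilon_nZ_n>1$, so $E_n$ fails.

The total displacement in large rounds up to $n$ is $o(t_n)$ almost surely, for the following reasons.

- If $p\le1$, a large round has $\Gamma_n\le C\epsilon_n^2Z_n^2$. The series $\sum_n\epsilon_n^2Z_n^2/t_n$ has finite expectation because $\epsilon_n=O(t_n^{-2p})$. Kronecker's lemma gives the claim.
- If $p>1$, then $\beta>2$ and $\sum_n\epsilon_n^2<\infty$. Thus $\epsilon_nZ_n\to0$ almost surely, and only finitely many rounds are large.

**Step 3**: We bound the remaining displacement. Let $\Delta_n'$ equal $0$ in large rounds and $\Delta_n$ otherwise. Then $\|\Delta_n'\|\le C\epsilon_n\sqrt{\Lambda_n}Z_n$. Since $\Delta_n'=\hat\Delta_n$ on $E_n$, we also have $\|\Delta_n'-\hat\Delta_n\|\le C\epsilon_n^2\Lambda_nZ_n^2$. By (4),
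$$\|\mathbb E_n\Delta_n'\|\le\epsilon_n(\|g_n\|+\|b_n\|+C\sigma_n),\qquad\mathbb E_n\|\Delta_n'\|^2\le C\epsilon_n\sigma_n.$$
Lemma A.3 and Step 2 yield $v_{n+1}\le o(1)+\mathrm{Avg}_n(\|g\|+\|b\|+C\sigma)$. Put $Q_n:=\mathrm{Avg}_n\big((\|b\|+C\sigma)^2\big)$, with $C$ large enough. Then (6) and the Cauchy–Schwarz inequality give
$$\mathrm{Avg}_n(\|g\|^2)\le o(1)+Q_n,\qquad v_{n+1}\le o(1)+2\sqrt{Q_n}.\tag{10}$$

**Step 4**: We close the estimate on the event $\Psi<\infty$; elsewhere there is nothing to prove. Let $\bar v_n:=\max\{1,v_1,\dots,v_n\}$. By (7) and (9), for large $n$,
$$Q_n\le C(\Psi+1)\bar v_n^{\,p}+o(1)\,\bar v_n^2 .$$
As $p<2$, (10) gives $v_{n+1}\le U+\bar v_n/2$ for large $n$. Therefore $\bar v_n$ is bounded, and (9) gives $\sigma_n\to0$.

Let $v:=\limsup v_n$ and $Q:=\limsup Q_n$, both finite. By (7) and (10), $Q\le C\Psi v^p$ and $v\le2\sqrt Q$. Hence $Q\le C\Psi^{2/(2-p)}$, and (10) finishes the proof. $\square$

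At $p=0$, the step size condition is that of (1). By (3), our bound for the unnormalized value is at most $4L|\mathcal A|R(1-\gamma)^{-2}\limsup_n\phi_n$. The constant $\mathcal L$ in (1) is at least $L|\mathcal A|R(1-\gamma)^{-2}$, so Theorem 3.1 implies (1) with a constant smaller by a factor of at least $2\sqrt{|\mathcal A|}$. The gain can be much larger. If $\nu_n=d_{\theta_n}$ and the advantage bias is at most $z$ at each state-action pair, then $\psi_n\le z$. Our bound is then quadratic in $z$, whereas (1) is linear.

The next theorem allows arbitrarily large $p$, at the price of a small failure probability.

**Theorem 3.2.** *Let Assumptions 3.1–3.3 hold with $p\ge1$. Suppose that, for some $\kappa>0$,*
$$\sup_n\epsilon_nt_n^{p+1}\le\kappa,\qquad\sum_n\epsilon_n\psi_n^2t_n^{p/2}\le\sqrt\kappa\quad\text{a.s.}$$
*Then there is an event $\Omega_*$ with $\mathbb P(\Omega_*)\ge1-C\kappa^{1/p}$ such that*
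$$\mathbb E\Big[\mathbf 1_{\Omega_*}\sum_{n=1}^\infty\epsilon_n\|g_n\|^2\Big]\le C.$$
*In particular, almost surely on $\Omega_*$, $\liminf_n\|g_n\|=0$ and $\mathrm{Avg}_n(\|g\|^2)=O(1/t_n)$.*

The proof is in Appendix A.2. For unbiased estimates and $\epsilon_n=\eta n^{-\alpha}$ with $\frac{p+1}{p+2}\le\alpha\le1$, one may take $\kappa=O(\eta)$. At the left endpoint the rate is $O(n^{-1/(p+2)})$.

We now show that these exponents cannot be improved.

**Theorem 3.3.** *Let $\epsilon_n=\eta n^{-\alpha}$ with $\eta,\alpha\in(0,1]$, and let $\iota\in(0,1)$. In each case below, there is a one-state instance with $K_n=1$ that satisfies Assumptions 3.1 and 3.2 and has the stated properties.*

1. *If $\alpha\le\frac{2p}{2p+1}$ and $\alpha<\frac{p+1}{p+2}$, the instance has two actions with rewards $0$ and $1$, $L=1$, $\theta_1=0$ and $\phi_n\equiv0$, and $\mathbb P(\inf_n\|g_n\|>0)\ge1-\iota$.*
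2. *If $\alpha\le\frac{2p}{p+2}$, the instance has some finite $L$ and $\phi_n\equiv0$, and $\mathbb P(\|g_n\|\to\infty)\ge1-\iota$.*
3. *If $0\le p<2$ and $0<v\le1/6$, the instance has $\Psi\le36v^{2-p}$ and $\|g_n\|=v$ for all $n$. The MDP and $L$ do not depend on $v$.*

The proof is in Appendix A.3. Parts 1 and 2, with Theorems 3.1 and 3.2, establish the table in Section 1. Part 3 shows that the bias exponent $2/(2-p)$ is optimal.

By part 2, growth alone cannot give an almost sure theorem for power-law steps when $p\ge2$. The layered structure of a network can. A *bounded-layer network* of depth $D\ge2$ has parameters $\theta=(W_1,\dots,W_D)$, fixed features $h_0(s)$, and
$$h_j=\varsigma_j(W_jh_{j-1})\quad(1\le j<D),\qquad\pi_\theta(\cdot|s)=\mathrm{softmax}(W_Dh_{D-1}).$$
Each $\varsigma_j$ is a bounded $C^2$ map with bounded first and second derivatives. Tanh networks of any width qualify, and constant coordinates provide intercepts.

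**Theorem 3.4.** *Let the policy be a bounded-layer network of depth $D$, and let Assumptions 3.2 and 3.3 hold. The gate need not have a cutoff. If $\epsilon_nt_n^\beta\to0$ for some $\beta>2^{D+1}-4$, then*
$$\limsup_{n\to\infty}\mathrm{Avg}_n(\|g\|^2)\le\limsup_{n\to\infty}\psi_n^2I(\theta_n)\quad\text{a.s.}$$

The proof is in Appendix A.4. For example, with unbiased estimates and $\epsilon_n=\eta/n$, the average tends to zero almost surely for every depth, width and initialization.

## 4 CONCLUSION AND FUTURE WORKS

The almost sure stationarity theorem for PPO-Clip extends to smoothness growth of every order $p<2$, with optimal step size and bias exponents. For power-law schedules it extends no further. Larger $p$ admits a high probability guarantee with an exact step size threshold, and bounded-layer networks admit an almost sure one.

Several questions remain. Our guarantees concern averages and subsequences, not the last iterate. The counterexamples are not standard networks, and we do not claim that the depth dependence in Theorem 3.4 is optimal. ReLU policies are not covered. It would also be useful to know how Theorem 3.1 changes without the cutoff.

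## A APPENDIX

### A.1 AUXILIARY LEMMAS

The first lemma is a local version of Lemma A.1 of Jin et al. (2024).

**Lemma A.1.** *Suppose every $\nabla\pi_\theta(a|s)$ is $\Lambda$-Lipschitz on a ball of radius $2$, with $\Lambda\ge1$. On the concentric unit ball, $\|\nabla\pi_\theta\|\le\frac32\sqrt{\Lambda\pi_\theta}$, $\|\nabla V\|\le C\sqrt\Lambda$, and $\nabla V$ is $C\Lambda$-Lipschitz. Under Assumption 3.1 with $p=0$, $\|\nabla\pi_\theta\|^2\le2L\pi_\theta$ everywhere.*

*Proof.* Moving a distance $h\le1$ against the gradient gives $0\le\pi_\theta-h\|\nabla\pi_\theta\|+\Lambda h^2/2$. Take $h=\sqrt{\pi_\theta/\Lambda}$. If $\pi_\theta=0$, the gradient vanishes because $\theta$ is a minimizer. For $p=0$, replace $\Lambda$ by $L$ and take $h=\|\nabla\pi_\theta\|/L$.

Next, $V(\theta)=J(\pi_\theta)$ with $J(\pi)=(1-\gamma)[(\mathrm{Id}-\gamma P_\pi)^{-1}r_\pi](s_0)$. The function $J$ is smooth near the compact convex set of policies, so its gradient is bounded and Lipschitz on that set. The chain rule gives the claims about $V$. $\square$

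**Lemma A.2.** *Under Assumption 3.2, the inequalities (3) hold.*

*Proof.* We have $b_n=\sum_{s,a}\zeta_n(s,a)\nabla\pi_{\theta_n}/\pi_{\theta_n}$. The Cauchy–Schwarz inequality in $a$ gives the first claim. For the second, put $m(s):=\nu_n(s)+d_{\theta_n}(s)$. Then $|\zeta_n(s,a)|\le R\,m(s)\pi_{\theta_n}(a|s)$, so
$$\psi_n\le\sum_s\Big(R\,m(s)\sum_a|\zeta_n(s,a)|\Big)^{1/2}\le\sqrt{2R\phi_n}.\qquad\square$$

**Lemma A.3.** *Let $X_m$ be $\mathcal F_{m+1}$-measurable random vectors with $\mathbb E_m\|X_m\|^2<\infty$ almost surely. Then almost surely, for all $n$,*
$$\Big\|\sum_{m\le n}(X_m-\mathbb E_mX_m)\Big\|\le U+\sum_{m\le n}\mathbb E_m\|X_m\|^2.$$

*Proof.* A square-integrable martingale $S_n$ converges almost surely on $\{\langle S\rangle_\infty<\infty\}$ and is $o(\langle S\rangle_n)$ almost surely on the complement (Williams, 1991, §§12.13–12.14). The same holds with finite conditional variances. Indeed, stopping before the predictable variation exceeds a given level gives the first statement. Apply it to $\sum_m(S_m-S_{m-1})/(1+\langle S\rangle_m)$ and use Kronecker's lemma for the second. Now apply these facts to each coordinate. $\square$

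### A.2 PROOF OF THEOREM 3.2

*Proof.* We may assume that $\kappa$ is below a small constant, since otherwise $\Omega_*=\emptyset$ works for large $C$. Take $\Lambda_n=C\rho_n^p$ and define
$$y_n:=\rho_n^2/t_n,\qquad v_n:=\rho_n/t_n,\qquad\Phi_n:=16\,(V^*-V(\theta_n))+y_n\ge0.$$

Put $a_n:=\|g_n\|+\|b_n\|+C\sigma_n$. By (4),
$$\mathbb E_n\frac{\rho(\theta_n+\hat\Delta_n)^2}{t_{n+1}}\le y_n-\frac{\epsilon_n\rho_n^2}{t_nt_{n+1}}+\frac{2\epsilon_n\rho_na_n}{t_{n+1}}+C\epsilon_n\sigma_n^2\le y_n-\frac{\epsilon_nv_n^2}4+2\epsilon_na_n^2+C\epsilon_n\sigma_n^2.$$
The second step uses $2\rho_na_n/t_{n+1}\le\rho_n^2/(2t_nt_{n+1})+2a_n^2$ and $t_{n+1}\le2t_n$. Since $2a_n^2\le4\|g_n\|^2+C(\|b_n\|^2+\sigma_n^2)$, combining this with (5) gives
$$\mathbb E_n[\Phi_{n+1}\mathbf 1_{E_n}]\le\Phi_n-\epsilon_n\big(4\|g_n\|^2+\tfrac14v_n^2\big)+C\epsilon_n\big(\|b_n\|^2+\sigma_n^2\big).\tag{11}$$

Let $H:=\kappa^{-1/p}$, which is at least $y_1$ for small $\kappa$. Let $\Omega_n\in\mathcal F_n$ be the event that $y_m\le H$ for all $m\le n$ and that $E_m$ holds for all $m<n$. On $\Omega_n$,
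$$\sigma_n^2=C\epsilon_nt_n^{p+1}y_n^{p-1}v_n^2\le C\kappa^{1/p}v_n^2,\qquad\|b_n\|^2\le C\kappa^{-1/2}\psi_n^2t_n^{p/2}.\tag{12}$$
For small $\kappa$, the term $C\sigma_n^2$ in (11) is therefore at most $v_n^2/8$ on $\Omega_n$.

Let $B_n:=\Omega_n\cap E_n\cap\{y_{n+1}>H\}$. Then $\Phi_{n+1}\mathbf 1_{\Omega_n\cap E_n}\ge\Phi_{n+1}\mathbf 1_{\Omega_{n+1}}+H\mathbf 1_{B_n}$. Multiply (11) by $\mathbf 1_{\Omega_n}$, take expectations and sum. The hypothesis on $\psi_n$ gives
$$H\sum_n\mathbb P(B_n)+\sum_n\epsilon_n\,\mathbb E\big[\mathbf 1_{\Omega_n}\big(4\|g_n\|^2+\tfrac18v_n^2\big)\big]\le\Phi_1+C.\tag{13}$$
By (4), (12) and (13),
$$\sum_n\mathbb P(\Omega_n\setminus E_n)\le C\kappa^{1/p}\sum_n\epsilon_n\,\mathbb E[\mathbf 1_{\Omega_n}v_n^2]\le C\kappa^{1/p}.$$
The complement of $\Omega_*:=\bigcap_n\Omega_n$ is covered by the events $B_n$ and $\Omega_n\setminus E_n$. Its probability is thus at most $C\kappa^{1/p}$, and (13) gives the gradient bound. $\square$

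### A.3 PROOF OF THEOREM 3.3

*Proof of parts 1 and 2.* We build a sequence of intervals on which the gradient is large, and make the algorithm jump from each interval into the next. Constants here may depend on $\alpha$, $\eta$ and $p$.

**Step 1**: The estimator. Let $d=1$, and let the two actions have rewards $1$ and $0$. The first has probability $q(x)=1/(1+e^{-f(x)})$, so $V=q$. Put $w(x):=2q(1-q)=1/(1+\cosh f(x))$. Then $\log w$ is $1$-Lipschitz as a function of $f$, and
$$q'=wf'/2,\qquad|q''|\le w\,(|f''|+f'^2).$$

Fix a large integer $N$. Rounds $n<N$ use exact expectations and advantages. Each later round samples two independent actions, and gives each the estimate $\tilde A$ equal to its reward minus the other's reward. Both estimators have $\phi_n=0$. For $n\ge N$, the update is
$$x\mapsto x+\tfrac12\epsilon_nf'(x)\ \text{ with probability }w(x),\qquad x\mapsto x\ \text{ otherwise}.\tag{14}$$

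**Step 2**: The scales. Let $\tau:=\sum_{m<N}\epsilon_m$, $h:=1/(4\sqrt\tau)$ and $n_0:=N$. Define recursively
$$e_k:=\eta n_k^{-\alpha},\qquad\ell_k:=\frac{\sqrt{e_k}}{10},\qquad w_k:=\begin{cases}10h\sqrt{e_k}&\text{in part 1},\\10h\sqrt{e_0}&\text{in part 2},\end{cases}\qquad n_{k+1}:=n_k+\frac1{w_k}.$$
We have $w_0\asymp N^{-1/2}$ for $\alpha<1$, and $w_0\asymp(N\log N)^{-1/2}$ for $\alpha=1$. Thus $w_0\to0$ and $w_0N\to\infty$ as $N\to\infty$. Also
$$w_0(N/n_k)^{1/2}\le w_k\le w_0.\tag{15}$$
It follows that $n_{k+1}/n_k\le1+1/(w_0N)$. So the ratios of consecutive $n_k$, $e_k$, $\ell_k$ and $w_k$ tend to $1$ uniformly in $k$ as $N\to\infty$. Define $F_k>0$ by $1/(1+\cosh F_k)=w_k$. Then $F_0\to\infty$, and $F_{k+1}-F_k\to0$ uniformly in $k$.

**Step 3**: The policy. Let $x_{k+1}:=x_k+\ell_k$, with $x_0$ chosen below. On $I_k:=[x_k-\ell_k/4,\,x_k+\ell_k/4]$, set
$$f(x):=F_k+\frac{\ell_k^2-(x_{k+1}-x)^2}{e_k}.$$
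There $|f-F_k|\le1/100$, and therefore
$$e^{-1/100}\le\frac{w(x)}{w_k}\le e^{1/100},\qquad\frac{w_k\ell_k}{2e_k}\le q'(x)\le\frac{2w_k\ell_k}{e_k}.\tag{16}$$
The quantity $w_k\ell_k/e_k$ equals $h$ in part 1 and $h\sqrt{e_0/e_k}$ in part 2.

Between $I_k$ and $I_{k+1}$, let $f$ be the cubic matching the values and first derivatives at both ends. This gap has length between $\ell_k/2$ and $\ell_k$. After rescaling $x$ by $\ell_k$, the boundary data of $f-F_k$ are bounded by absolute constants. Hence $|f-F_k|+\sqrt{e_k}|f'|+e_k|f''|\le C$, and so
$$|q''|\le Cw_k/e_k\quad\text{on }I_k\text{ and the following gap}.\tag{17}$$

Let $a$ be the left endpoint of $I_0$, and put $h_0:=q'(a)\in[h/2,2h]$. This slope does not depend on $x_0$, so we can choose $x_0$ to make $a=h_0\tau$. Extend $q$ linearly to $[0,a]$ with slope $h_0$. Since $h_0^2\tau\le1/4$ and $q(a)\to1$, we have $q(0)\ge1/2$ for large $N$. For $x<0$, put $q(x):=q(0)+h_0\tanh x$. Then $0<q<1$ everywhere, and $|q''|\le1$ to the left of $a$.

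**Step 4**: The growth condition. Points of $I_k$ and the following gap satisfy
$$x\ge a+\sum_{j<k}w_j\ell_j\,(n_{j+1}-n_j).$$

In part 1 we have $\alpha<1$ and $w_j\ell_j=he_j$. Comparison with an integral gives $x\ge c\,h\,n_k^{1-\alpha}$ for a constant $c>0$. By (17),
$$\frac{|q''(x)|}{\rho(x)^p}\le Ch^{1-p}\,n_k^{\alpha/2-p(1-\alpha)}\le CN^{(\alpha-(p+1)(1-\alpha))/2}.$$
The last step uses $\alpha\le2p(1-\alpha)$, $n_k\ge N$ and $h\asymp N^{-(1-\alpha)/2}$. The final exponent is negative because $\alpha<\frac{p+1}{p+2}$. So the ratio is at most $1$ for large $N$.

In part 2, fix $N$. For large $k$, the same comparison gives $x\ge c_Nn_k^{1-\alpha/2}$, while (17) gives $|q''|\le Cn_k^\alpha$. Since $\alpha\le p(1-\alpha/2)$, the ratio $|q''|/\rho^p$ is bounded.

In both parts $x_k\to\infty$, so $q$ is a $C^1$, piecewise smooth function on all of $\mathbb R$. Integrating $q''$ gives Assumption 3.1, with $L=1$ in part 1.

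**Step 5**: The trajectory. Starting from $\theta_1=0$, the exact rounds give $\theta_N=h_0\tau=a\in I_0$. By (14), a move from $x\in I_k$ in round $n$ ends at
$$x+\frac{\epsilon_n}{e_k}(x_{k+1}-x).$$
If $|\epsilon_n/e_k-1|\le1/8$, this point is within $5\ell_k/32\le\ell_{k+1}/4$ of $x_{k+1}$, so it lies in $I_{k+1}$. It remains to show that all moves occur at suitable times.

Let $H_k$ be the number of rounds from arrival in $I_k$ up to and including the next move. If a move misses the next interval, define every later $H_k$ to be $1/w_k$. Otherwise $H_k$ is conditionally geometric. By (16), its conditional mean $m_k$ satisfies $|m_k-1/w_k|\le0.011/w_k$, and its conditional variance is at most $2/w_k^2$.

By (15), the martingale $S_k:=\sum_{j\le k}(H_j-m_j)/n_{j+1}$ satisfies
$$\mathbb ES_k^2\le2\sum_j\frac{n_{j+1}-n_j}{w_jn_{j+1}^2}\le\frac2{w_0\sqrt N}\int_N^\infty u^{-3/2}du=\frac4{w_0N}.$$
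For large $N$, Doob's inequality gives $\sup_k|S_k|\le1/200$ with probability at least $1-\iota$. On this event, summation by parts gives $|\sum_{j\le k}(H_j-m_j)|\le n_{k+1}/100$. Hence
$$\Big|N+\sum_{j\le k}H_j-n_{k+1}\Big|\le0.03\,n_{k+1}\quad\text{for all }k.$$

If no earlier move has missed, the move from $I_k$ occurs in round $n=N+\sum_{j\le k}H_j-1$. For large $N$ this gives $n/n_k\in[0.95,1.05]$, so $|\epsilon_n/e_k-1|\le1/8$. By induction no move misses. Now (16) gives $\inf_n\|g_n\|\ge h/2$ in part 1, and $\|g_n\|\to\infty$ in part 2. $\square$

*Proof of part 3.* Let $\theta=(x,y)$ and $\omega:=\int_0^{x-y}(1+u^2)^{p/4}du$. Use six actions, with probabilities
$$\tfrac16\pm\tfrac v2\sin y,\qquad\tfrac16\pm\tfrac1{12}\sin\omega,\qquad\tfrac16\pm\tfrac1{12}\cos\omega.$$
The first pair has rewards $\pm1$ and the others have reward $0$, so $V=v\sin y$. All Hessians are bounded by an absolute constant times $\rho^p$.

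At $y=0$, the true advantages equal the rewards. Use exact expectations over actions, with respective advantage estimates
$$\pm1,\qquad\pm\lambda\cos\omega,\qquad\mp\lambda\sin\omega,\qquad\text{where }\lambda:=6v(1+x^2)^{-p/4}\le1.$$
The update direction is $(0,v)+\frac\lambda6\nabla\omega=(0,v)+(v,-v)=(v,0)$. From $\theta_1=(v,0)$ we obtain $\theta_n=(vt_n,0)$ and $\|g_n\|=v$. Finally, $\psi_n^2\le\lambda^2\le36v^2(vt_n)^{-p}$. $\square$

### A.4 PROOF OF THEOREM 3.4

*Proof.* We bound the weights from the last layer backwards, a device familiar from the analysis of wide networks (e.g., Yu & Spiliopoulos, 2022). Let $\Pi_j(\theta):=\prod_{i>j}(1+\|W_i\|)$, so that $\Pi_D=1$.

**Step 1**: Derivatives. Backpropagation gives $\|\nabla_{W_j}\log\pi_\theta\|\le C\Pi_j$, and hence $\|\nabla_{W_j}\pi_\theta\|\le C\Pi_j$. The preactivations $z_j=W_jh_{j-1}$ satisfy $\|\nabla z_1\|\le C$, $\nabla^2z_1=0$, and
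$$\|\nabla z_{j+1}\|\le C+C\|W_{j+1}\|\,\|\nabla z_j\|,$$
$$\|\nabla^2z_{j+1}\|\le C\|\nabla z_j\|+C\|W_{j+1}\|\big(\|\nabla z_j\|^2+\|\nabla^2z_j\|\big).$$
Induction gives $\|\nabla z_D\|\le C\Pi_1$ and $\|\nabla^2z_D\|\le C\Pi_1^2$, so $\|\nabla^2\pi_\theta\|\le C\Pi_1^2$. On a ball of radius $2$, $\Pi_1$ changes by a bounded factor. We may therefore take $\Lambda_n=C\Pi_1(\theta_n)^2$.

**Step 2**: Growth of the weights. Put $\tau_n:=1+\sum_{m\le n}\epsilon_mZ_m^2$. Let $\bar\Pi_j$ be the maximum of $\Pi_j$ over all inner iterates through round $n$. Even without a cutoff, round $m\le n$ moves $W_j$ a total distance of at most $C\bar\Pi_j\epsilon_mZ_m^2$. Hence $1+\|W_j\|\le C\tau_n\bar\Pi_j$ at all these iterates, and $\bar\Pi_{j-1}\le C\tau_n\bar\Pi_j^2$. Starting from $\bar\Pi_D=1$ gives
$$\bar\Pi_1\le C\tau_n^{2^{D-1}-1}.$$

For each $\iota>0$, the series $\sum_m\epsilon_mZ_m^2t_m^{-1-\iota}$ has finite expectation. Kronecker's lemma gives $\tau_n=o(t_n^{1+\iota})$ almost surely. Choosing $\iota$ small, we obtain
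$$\sigma_n^2\le C\epsilon_n\tau_n^{2^{D+1}-4}\to0\quad\text{a.s.}$$

**Step 3**: Removing the cutoff. Consider the $\mathcal F_n$-measurable event $\{\epsilon_n\Pi_1(\theta_n)^2\le c\}$ for a small constant $c>0$. By Step 2, it almost surely holds for all large $n$.

On this event, induction on $k$ shows that the inner iterates stay within distance $1$ of $\theta_n$ and that all ratios stay in $(1-\delta_0,1+\delta_0)$. Indeed, as long as both statements hold, the integrand of (2) has norm at most $C\Pi_1(\theta_n)$. The next iterate is then within $C\epsilon_n\Pi_1(\theta_n)\le1$ of $\theta_n$, and its ratios satisfy $|\log u|\le C\epsilon_n\Pi_1(\theta_n)^2\le Cc$.

Such a round coincides with the round run with the gate $\chi\mathbf 1_{\{u\le1+\delta_0\}}$, which has a cutoff. So (5) holds on this event. Repeat the proof of Lemma 3.2 with $Y_n$ multiplied by the indicator of the event. The finitely many omitted rounds change only $U$, so (6) holds. The theorem follows from (6), (3) and $\sigma_n\to0$. $\square$
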